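\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\hN}{\widehat{\mathcal{N}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Exact Null Controllability of Unknown Discrete-Time Stochastic Systems with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a linear discrete-time system with multiplicative noise can be steered exactly to the origin when its matrices and the noise law are unknown and only the state is measured, without error. Assume that the noise has densities and that the system is controllable for one frozen value of the noise. We attach to the system an affine space of matrices, called its envelope, and prove a dichotomy. If the envelope passes a subspace test, then one randomized controller, which depends only on the dimensions, reaches the origin almost surely by a deterministic time. For a fixed number of noise sources this time is linear in the state dimension, which is the optimal order. If the test fails and the initial state lies outside a proper subspace, then each controller fails forever for almost every system with that envelope. For scalar noise, an exactly null controllable system passes the test if and only if its diffusion matrix does not have rank one. The proof rests on exact identification of the envelope from one short trajectory. For systems passing the test, a second controller uses only linear algebra and allows any noise sequence along which the system matrix has full row rank, at the price of a random arrival time.
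\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{xact} controllability asks for an input that brings the state to a prescribed point in finite time and leaves no error. For deterministic linear systems it is decided by Kalman's rank condition \cite{Kalman}. Peng \cite{Peng} found the corresponding criterion for It\^o systems, and L\"u and Wang \cite{LW} recently classified these systems without any rank assumption on the diffusion. In discrete time, controllability under multiplicative noise was studied by Diallo and Goreac \cite{DG}. Xu and Zhang \cite{XZ} obtained Gramian and rank criteria for scalar noise when the input matrix in the diffusion has full row rank, and Zuo \cite{Zuo} added Hautus tests.

These results build the input from the system matrices. The input in \cite{XZ} also uses the past values of the noise. For deterministic systems a model is dispensable, since a finite exciting trajectory determines the system \cite{Willems} and a deadbeat gain \cite{vW}. With multiplicative noise, the available methods are statistical. Examples are moment regression over many trajectories \cite{Xing} and stochastic approximation of feedback gains \cite{Xue}. Their errors vanish only in the limit, which is not enough to reach the origin exactly. Exact recovery in spite of a hidden signal is known for switched systems with finitely many modes \cite{Vidal}, and for some combinations of parameters under additive noise of reduced rank \cite{Weerts}. We know of no such result for an unmeasured multiplicative noise that takes a continuum of values.

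In this paper we determine when exact null control is possible without a model. The starting point is that the next state lies in an affine subspace fixed by the present state and input, and the noise only selects a point of it. The matrices compatible with these subspaces form the \emph{envelope} of the system. Let $n,m,d$ be the numbers of states, inputs and noise sources. Suppose that the state is measured exactly, that the noise has densities, and that the system is controllable for one frozen noise value. Our results are the following.
\begin{itemize}
\item One trajectory of length $n+(d+1)^3(n+m)+d+1$ with random inputs determines the envelope exactly, with probability one (Theorem \ref{thm:id}).
\item If the envelope passes a subspace test, a universal controller reaches the origin $n$ steps later. Otherwise no controller works for a set of positive measure of systems with that envelope (Theorems \ref{thm:suf}--\ref{thm:equiv}).
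\item An exactly null controllable system passes the test if all nonzero complex combinations of its diffusion matrices have rank greater than $d$. This threshold is sharp (Theorem \ref{thm:rank}).
\end{itemize}
Theorem \ref{thm:arb} removes the assumption on the noise law when the system matrix keeps full row rank. In particular, for given $n\geq2$ and $m$, a single controller steers every exactly controllable system of \cite{XZ} to the origin in finite time. For $n=1$ and Gaussian noise, no such controller exists.

Several ideas are borrowed. Eliminating a hidden signal by polynomial identities follows \cite{Vidal}. The envelope is a variant of the reflexive closure of an operator space \cite{Larson}, and Lemma \ref{lem:rank} adapts results of Bre\v{s}ar and \v{S}emrl \cite{BS} and Meshulam and \v{S}emrl \cite{MS}. Counting parameters against experiments follows Sontag \cite{Sontag}, and the alternation of probing and control in Section VII follows Kearns and Singh \cite{KS}. The experiments in \cite{Sontag} can be chosen independently, whereas consecutive samples of one trajectory are coupled by the unknown dynamics. Our main technical step, Lemma \ref{lem:key}, shows that this coupling costs only a factor $d+1$.

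Section II formulates the problem and Section III introduces the envelope. Identification is treated in Section IV, the dichotomy in Section V and the rank criterion in Section VI. Section VII deals with arbitrary noise. Examples and conclusions follow in Sections VIII and IX.

We write $x'$ for the transpose of $x$ and $e_j$ for the coordinate vectors. The pair $(x,u)$ denotes a stacked column vector. For a set $\cE$ of matrices, $\cE z=\{Mz:M\in\cE\}$. On an affine space, ``almost every'' refers to its Lebesgue measure.

\section{Problem Formulation}

Consider the system
\begin{align}
x(k+1)={}&[A_0x(k)+B_0u(k)]\nonumber\\
&+\sum_{i=1}^d w_i(k)[A_ix(k)+B_iu(k)],\label{sys}
\end{align}
with state $x(k)\in\R^n$, input $u(k)\in\R^m$, noise $w(k)\in\R^d$ and deterministic initial state. The case $d=1$ is the system of \cite{XZ}. Put $s=n+m$, $z(k)=(x(k),u(k))$, $M_i=[A_i\ \ B_i]$ and
\[
M(w)=[A(w)\ \ B(w)]=M_0+\sum_{i=1}^dw_iM_i .
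\]
Then (\ref{sys}) reads $x(k+1)=M(w(k))z(k)$. We call $M_1,\ldots,M_d$ the diffusion matrices.

\begin{definition}\label{def:null} (Exact null controllability)
Let the $w(k)$ be independent and identically distributed, with zero mean and identity covariance. System (\ref{sys}) is exactly null controllable if, for each $x(0)$, there are a time $T$ and square integrable inputs $u(k)$, depending on $w(0),\ldots,w(k-1)$, such that $x(T)=0$ almost surely.
\end{definition}

Lemma \ref{lem:dead} below shows that this is a property of the matrices alone, so we use the term for any noise. The inputs in Definition \ref{def:null} may depend on the matrices and on the noise. Our controllers have access to neither.

\begin{definition} (Controller)
A controller is a sequence of Borel maps $u(k)=\phi_k(\xi,x(0),\ldots,x(k))$, where the seed $\xi$ is a sequence of random numbers independent of the noise.
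\end{definition}

\begin{definition} (Diffuse noise)
The noise is diffuse if, for every $N$ and every nonzero real polynomial $p$, we have $p(w(0),\ldots,w(N-1))\neq0$ almost surely. It has densities if each vector $(w(0),\ldots,w(N-1))$ has a Lebesgue density.
\end{definition}

Noise with densities is diffuse. So is a sequence of independent scalar variables without atoms. Neither notion requires independence, stationarity or moments.

To excite all states we use the assumption
\begin{equation}
(A(w^*),B(w^*))\text{ is controllable for some }w^*\in\R^d.\label{ass}
\end{equation}

\begin{remark}\label{rem:ass}
For an exactly null controllable system, Lemma \ref{lem:dead} gives a gain that makes every frozen closed loop nilpotent. By the Hautus test, (\ref{ass}) then only says that $\Rank M(w^*)=n$ for some $w^*$. Assumption (\ref{ass}) also follows from the hypothesis $\Rank B_1=n$ of \cite{XZ}, because $B_0+wB_1$ has rank $n$ for large $w$.
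\end{remark}

\begin{remark}
A controller may contain a correct guess of one system. The question is therefore whether the \emph{same} controller works for a whole class, and a negative result must allow an exceptional set of systems.
\end{remark}

\section{Envelope of the System}

Define
\[
\cN=\spn\{M_1,\ldots,M_d\},\qquad \cM=M_0+\cN,
\]
and let $\ell=\max_z\dim\cN z$, so that $\ell\leq d$. The affine space $\cM$ is the set of values of $M(w)$. It is unchanged by an invertible affine change of the noise variable.

We first record the stochastic form of the classical deadbeat recursion. For a set $\cE\subset\R^{n\times s}$, let $V_0(\cE)=\{0\}$ and
\begin{equation}
V_{j+1}(\cE)=\{x:\ \cE(x,u)\subset V_j(\cE)\text{ for some }u\}.\label{rec}
\end{equation}
These subspaces increase with $j$ and are constant from $j=n$ on. We call $\cE$ \emph{deadbeat} if $V_n(\cE)=\R^n$. Shrinking $\cE$ enlarges each $V_j(\cE)$, so a subset of a deadbeat set is deadbeat.

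\begin{lemma}\label{lem:dead}
(i) Each deadbeat set $\cE$ determines a gain $K(\cE)$ such that, under $u=K(\cE)x$, any $n$ consecutive steps with matrices in $\cE$ end at the origin.

(ii) System (\ref{sys}) is exactly null controllable if and only if $\cM$ is deadbeat.
\end{lemma}
Proof. (i) For $x\in V_j\cap V_{j-1}^\perp$, let $Kx$ be the input of least norm with $\cE(x,u)\subset V_{j-1}$. The admissible pairs $(x,u)$ form a subspace, so this choice is linear in $x$. Extend $K$ linearly to $\R^n$. Every closed-loop step then maps $V_j$ into $V_{j-1}$.

(ii) Sufficiency follows from (i). For necessity, suppose that $x(k+1)\in V_j(\cM)$ almost surely, and let $\Pi$ be the orthogonal projector onto $V_j(\cM)^\perp$. Since $w(k)$ is independent of $z(k)$,
\[
0=E\big[|\Pi x(k+1)|^2\,\big|\,z(k)\big]=\sum_{i=0}^d|\Pi M_iz(k)|^2 .
\]
Hence $x(k)\in V_{j+1}(\cM)$ almost surely. By induction, $x(T)=0$ forces $x(0)\in V_T(\cM)\subset V_n(\cM)$. \done

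A measured transition tells us only that $x(k+1)\in\cM z(k)$. This suggests the following definition.

\begin{definition} (Envelope and twins)
The envelope of (\ref{sys}) is the affine space
\[
\hM=\{M:\ Mz\in\cM z\text{ for almost every }z\in\R^s\}.
\]
Write $\hM=M_0+\hN$. A twin of (\ref{sys}) is a system whose matrices $(\tilde M_0,\ldots,\tilde M_d)$ belong to $\hM\times\hN^d$.
\end{definition}

We mark the objects belonging to a second system by a tilde.

\begin{lemma}\label{lem:env}
(i) $M\in\hM$ if and only if, for all $z$,
\begin{equation}
\Rank[(M-M_0)z\ \ M_1z\ \cdots\ M_dz]\leq\ell .\label{minor}
\end{equation}
(ii) For each $z$, we have $\dim\hN z\leq\ell$, and almost every twin satisfies $\tilde{\cM}z=\hM z$.

(iii) Almost every twin has envelope $\hM$.
\end{lemma}
Proof. The set $\mathcal O=\{z:\dim\cN z=\ell\}$ is the complement of a proper algebraic set. On $\mathcal O$, (\ref{minor}) is equivalent to $Mz\in\cM z$. A minor that vanishes almost everywhere vanishes identically, which proves (i).

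It follows that $\hN z=\cN z$ on the dense set $\mathcal O$. Lower semicontinuity of rank gives $\dim\hN z\leq\ell$ for all $z$. Since $\ell\leq d$, almost every $d$-tuple in $\hN$ maps a given $z$ to a spanning set of $\hN z$. This proves (ii).

Apply (ii) at one point of $\mathcal O$. Almost every twin then has $\tilde\ell=\ell$. For such a twin and almost every $z$, the inclusion $\tilde{\cM}z\subset\cM z$ is an equality, which proves (iii). \done

By (i), the envelope is computed from the matrices by solving linear equations. By (ii), any finite collection of transitions of (\ref{sys}) could also have been produced by almost every twin. The next lemma shows that twins are often only reparametrizations of the noise.

\begin{lemma}\label{lem:rank}
Suppose that
\begin{equation}
\Rank\sum_{i=1}^dc_iM_i>d\quad\text{for all }c\in\C^d\setminus\{0\}.\label{rank}
\end{equation}
Then $\ell=d$ and $\hM=\cM$.
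\end{lemma}
Proof. Let $\mathcal S$ be a complex space of matrices, and let $z$ maximize $r=\dim\mathcal Sz$ over $\C^s$. We claim that
\begin{equation}
S\in\mathcal S,\ Sz=0\quad\Longrightarrow\quad\Rank S\leq r.\label{lld}
\end{equation}
Suppose that $Sy\notin\mathcal Sz$ for some $y$. For small $\epsilon\neq0$, the space $\mathcal S(z+\epsilon y)$ contains $Sy$ and $r$ vectors close to a basis of $\mathcal Sz$. Its dimension exceeds $r$, which is impossible. So the range of $S$ lies in $\mathcal Sz$, and (\ref{lld}) follows.

Let $\cN_\C$ be the complex span of $\cN$. It has dimension $d$ by (\ref{rank}). Rank bounds that hold for all real $z$ also hold for complex $z$. If $\ell<d$, then (\ref{lld}) gives a nonzero element of $\cN_\C$ of rank at most $\ell$, contrary to (\ref{rank}). Thus $\ell=d$.

Now suppose that $X\in\hN\setminus\cN$, and take $\mathcal S=\cN_\C+\C X$. Then $\dim\mathcal S=d+1$, and $r=d$ by Lemma \ref{lem:env}. The elements of rank at most $d$ form a projective variety $\mathcal D\subset\mathbb P(\mathcal S)$, which misses the hyperplane $\mathbb P(\cN_\C)$. A complex projective variety of positive dimension meets every hyperplane, so $\mathcal D$ is finite. By (\ref{lld}), every $z$ in a dense set lies in the kernel of a member of $\mathcal D$. Finitely many proper subspaces cannot contain a dense set. Hence $\hN=\cN$. \done

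\section{Exact Identification}

We use three standard facts from complex algebraic geometry \cite{Harris,CLO}.
\begin{itemize}
\item[(G1)] If $U$ is a variety and $Z\subset U\times\mathbb P^r$ is Zariski closed, then for each $j\geq0$ the points of $U$ whose fiber has dimension at least $j$ form a closed set. In particular, the projection of $Z$ to $U$ is closed.
\item[(G2)] For any monomial order, a homogeneous ideal and the ideal of its leading monomials have zero sets of equal dimension.
\item[(G3)] If a constructible subset of $\C^a\times\C^\nu$ has fibers of dimension at most $b$ over $\C^a$, then the Zariski closure of its projection to $\C^\nu$ has dimension at most $a+b$.
\end{itemize}

Fix $x(0)$ and $N>n+d$. Let $\nu=1+mN$ and
\begin{align*}
\bw&=(w(0),\ldots,w(N-1))\in\C^{dN},\\
\zeta&=(\sigma,u(0),\ldots,u(N-1))\in\C^{\nu}.
\end{align*}
Denote by $z(k;\bw,\zeta)$ the state and input of (\ref{sys}) at time $k$ when the initial state is $\sigma x(0)$. This vector is linear in $\zeta$ and polynomial in $\bw$. For $e\geq1$, let $\mathcal G_e$ be the space of complex polynomials $g(w,z)$ that are affine in $w$ and homogeneous of degree $e$ in $z$.

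The next lemma says that a nontrivial relation can persist along a trajectory only for inputs in a set of large codimension. The exceptional noise values do not depend on the relation.

\begin{lemma}\label{lem:key}
Assume (\ref{ass}) and fix $e\geq1$. There is a proper algebraic subset of $\C^{dN}$ such that, for each $\bw$ outside it and each nonzero $g\in\mathcal G_e$, the cone
\[
\{\zeta:\ g(w(k),z(k;\bw,\zeta))=0\text{ for }n\leq k<N\}
\]
has codimension at least $c=(N-n-d)/e$.
\end{lemma}
Proof. \emph{Step 1: the exceptional set is closed.} Let $\bw^*=(w^*,\ldots,w^*)$. For $\epsilon\in\C$ and $\eta=(\eta(0),\ldots,\eta(N-1))\in\C^{dN}$, let $X(\epsilon,\eta,g)$ be the cone defined by
\begin{equation}
g\big(\eta(k),z(k;\bw^*+\epsilon\eta,\zeta)\big)=0,\qquad n\leq k<N.\label{cone}
\end{equation}
Let $\mathcal B$ be the set of $(\epsilon,\eta)$ for which $X(\epsilon,\eta,g)$ has codimension less than $c$ for some $g\neq0$. Equations (\ref{cone}) define a closed subset of $\C^{1+dN}\times\mathbb P(\mathcal G_e)\times\mathbb P^{\nu-1}$, and $c<\nu$. Applying (G1) to the last factor and then to the middle one shows that $\mathcal B$ is closed.

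\emph{Step 2: a point outside $\mathcal B$.} Take $\epsilon=0$ and $\eta(k)=(k,k^2,\ldots,k^d)$. The dynamics are now those of the constant pair in (\ref{ass}). Choose $K^*$ such that $F=A(w^*)+B(w^*)K^*$ is nilpotent, and set $v(k)=u(k)-K^*x(k)$. Then $(\sigma,v(0),\ldots,v(N-1))$ are linear coordinates on $\C^\nu$. For $k\geq n$,
\[
x(k)=\sum_{j=1}^nF^{j-1}B(w^*)v(k-j).
\]
Thus $z(k)=W(v(k-n),\ldots,v(k))$ for a linear map $W$ that does not depend on $k$. By (\ref{ass}), $W$ is onto.

Order monomials lexicographically, with later inputs larger than earlier ones, a fixed order among the components of each input, and $\sigma$ last. Time shifts preserve this order. For $g\neq0$, expand
\[
g\big(w,W(v(0),\ldots,v(n))\big)=\sum_\mu a_\mu(w)\,\mu ,
\]
where $\mu$ runs over monomials of degree $e$ and each $a_\mu$ is affine. Since $W$ is onto, some $a_\mu$ is nonzero. Let $\mu_*$ be the largest monomial with this property.

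The function $k\mapsto a_{\mu_*}(\eta(k))$ is a nonzero polynomial of degree at most $d$. Hence, for at least $N-n-d$ values of $k$, the leading monomial of equation (\ref{cone}) is $\mu_*$ shifted by $k-n$. Since $\mu_*$ contains at most $e$ distinct variables, each coordinate occurs in at most $e$ of these shifts. A common zero of the shifts therefore has at least $c$ vanishing coordinates. By (G2), $X(0,\eta,g)$ has codimension at least $c$. This holds for every $g\neq0$, so $(0,\eta)\notin\mathcal B$.

\emph{Step 3: return to the noise variables.} For $\epsilon\neq0$, the substitution $w\mapsto w^*+\epsilon w$ is an automorphism of $\mathcal G_e$. Thus $(\epsilon,\eta)\in\mathcal B$ if and only if the conclusion of the lemma fails at $\bw^*+\epsilon\eta$. Taking $\epsilon=1$ shows that the set of such $\bw$ is closed. The complement of $\mathcal B$ is open and nonempty, so it contains a point with $\epsilon\neq0$. The exceptional set is therefore proper. \done

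A \emph{model} is any tuple $(\tilde M_0,\ldots,\tilde M_d)$ of real $n\times s$ matrices. It is \emph{consistent} with the data if $x(k+1)\in\tilde{\cM}z(k)$ for $0\leq k<N$. From now on, let
\begin{equation}
N=n+(d+1)^3s+d+1.\label{N}
\end{equation}

\begin{theorem}\label{thm:id}
Assume (\ref{ass}) and let the noise be diffuse. Let $u(0),\ldots,u(N-1)$ be independent standard Gaussian vectors, independent of the noise. For each $x(0)$, the following holds almost surely. Every consistent model has $\tilde\ell\geq\ell$, and every consistent model with $\tilde\ell=\ell$ has envelope $\hM$. If (\ref{rank}) holds, then every consistent model has $\tilde{\cM}=\cM$.
\end{theorem}
Proof. Almost surely, $\bw$ avoids the exceptional sets of Lemma \ref{lem:key} for $e=1,\ldots,d+1$. Fix such a $\bw$.

Let $J$ be a set of $e\leq d+1$ row indices, and let $M_J(w)$ consist of these rows of $M(w)$. For $R=(R_0,\ldots,R_{e-1})$ with $R_i\in\C^{e\times s}$, define
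\begin{equation}
g_R(w,z)=\det[(M_J(w)-R_0)z\ \ R_1z\ \cdots\ R_{e-1}z].\label{gR}
\end{equation}
Then $g_R\in\mathcal G_e$. Consider the pairs $(R,\zeta)$ such that $g_R\neq0$ and $g_R$ vanishes along the trajectory for $n\leq k<N$. They form a constructible set. The parameter $R$ has $e^2s$ entries. By Lemma \ref{lem:key}, the fiber over each $R$ has codimension at least
\[
\frac{N-n-d}{e}\geq\frac{(d+1)^3s+1}{d+1}>e^2s .
\]
By (G3), the projection of this set to $\C^\nu$ is not Zariski dense. The projection is a cone, so some nonzero homogeneous polynomial vanishes on it. This polynomial remains nonzero when $\sigma=1$, and Gaussian inputs avoid its zeros almost surely.

There are finitely many sets $J$. The exceptional pairs of real noise and input sequences form a semialgebraic set, so Fubini's theorem applies. We conclude that, almost surely,
\begin{equation}
\text{every $g_R$ that vanishes on the data is zero.}\label{event}
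\end{equation}

Assume (\ref{event}), take a consistent model, and put
\[
\Phi(w,z)=[(M(w)-\tilde M_0)z\ \ \tilde M_1z\ \cdots\ \tilde M_dz].
\]
Consistency gives $\Rank\Phi(w(k),z(k))\leq\tilde\ell$ for all $k<N$. A minor of order $\tilde\ell+1$ that omits the first column is zero by the definition of $\tilde\ell$. One that contains the first column has the form (\ref{gR}), and is zero by (\ref{event}). Hence $\Rank\Phi(w,z)\leq\tilde\ell$ for all $w$ and $z$. This gives $\cM z\subset\tilde{\cM}z$ whenever $\dim\tilde{\cN}z=\tilde\ell$, and so for almost every $z$. Therefore $\ell\leq\tilde\ell$. If $\ell=\tilde\ell$, the inclusion is an equality for almost every $z$, and the envelopes coincide.

Under (\ref{rank}), Lemma \ref{lem:rank} gives $\ell=d$, and hence $\tilde\ell=d$. Then $\tilde{\cM}\subset\hM=\cM$, and both spaces have dimension $d$. \done

\begin{remark}
Theorem \ref{thm:id} does not require null controllability. Under (\ref{rank}) it determines all $(d+1)ns$ coefficients, up to an invertible affine change of the noise variable. For scalar noise, only the location and scale of the noise remain undetermined.
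\end{remark}

\begin{remark}
Under (\ref{rank}), at least $(d+1)s$ transitions are needed to determine $\cM$, even if the noise is measured. With fewer, there is a nonzero tuple $(c_0,\ldots,c_d)$ such that $(c_0+\sum_iw_i(k)c_i)'z(k)=0$ for all $k$. For $y\neq0$, the matrices $M_i+yc_i'$ produce the same data. They define a different affine space, since $\cN$ contains no matrix of rank one. For $d=1$, the least number of transitions therefore lies between $2s$ and $8s+n+2$.
\end{remark}

\section{Exact Controllability without a Model}

We define a controller $\mathcal C$ that depends only on $n,m,d$.
\begin{itemize}
\item[1.] Apply $N$ independent standard Gaussian inputs, with $N$ as in (\ref{N}).
\item[2.] Choose a consistent model with the smallest $\tilde\ell$, and compute its envelope $\cE$.
\item[3.] From time $N$ on, apply $u=K(\cE)x$. If no model is consistent or $\cE$ is not deadbeat, apply $u=0$.
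\end{itemize}
The conditions in the second step are semialgebraic. The choice can therefore be made by a semialgebraic map \cite[Ch.~6]{vdD}, and $\mathcal C$ is Borel. This step involves polynomial equations, and we make no claim that it can be carried out efficiently.

\begin{theorem}\label{thm:suf}
Assume (\ref{ass}), let the noise be diffuse, and let $\hM$ be deadbeat. For each $x(0)$, the controller $\mathcal C$ gives $x(T)=0$ almost surely, where
\begin{equation}
T=2n+(d+1)^3(n+m)+d+1.\label{T}
\end{equation}
If the $w(k)$ are independent and square integrable, the inputs are square integrable.
\end{theorem}
Proof. The true system is consistent, so the chosen model has $\tilde\ell\leq\ell$. By Theorem \ref{thm:id}, $\cE=\hM$ almost surely. Every $M(w(k))$ belongs to $\hM$, and Lemma \ref{lem:dead} gives $x(N+n)=0$. The gain is almost surely the constant matrix $K(\hM)$. For independent noise, $w(k)$ is independent of $z(k)$, and square integrability follows by induction. \done

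\begin{remark}\label{rem:m}
The number $m$ in (\ref{T}) can be replaced by $\min\{m,(d+1)n\}$. If $m$ is larger, draw a Gaussian matrix $G\in\R^{m\times(d+1)n}$, set $u=Gv$, and let $\mathcal C$ choose $v$. Almost surely there is a matrix $H$ with $B_iGH=B_i$ for all $i$. The reduced system then satisfies (\ref{ass}) and has the same $\ell$. By (\ref{minor}), if $[A\ \ B]$ is in its envelope, then $[A\ \ BH]\in\hM$. By (\ref{rec}), this envelope is deadbeat. Theorem \ref{thm:suf} now applies conditionally on $G$. For scalar noise, $26n+2$ steps thus suffice for every $m$.
\end{remark}

\begin{remark}
The linear order in $n$ is optimal, even for a known model. Take
\[
x(k+1)=Ax(k)+e_1v(k)+\sum_{i=1}^dw_i(k)r_i(k),
\]
with inputs $v\in\R$ and $r_i\in\R^n$, where $A$ is the cyclic shift and $n>d$. Conditions (\ref{ass}) and (\ref{rank}) hold, and $\dim V_j(\cM)=j$ for $j\leq n$. By the proof of Lemma \ref{lem:dead}, some initial states need $n$ steps.
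\end{remark}

We now prove the converse. It covers adaptive experiments of unlimited length, and the controller may be designed with knowledge of the envelope and of the noise law.

\begin{theorem}\label{thm:nec}
Let the noise have densities and let $x(0)\notin V_n(\hM)$. For each controller, almost every twin satisfies
\[
P\{x(k)=0\text{ for some }k\}=0 .
\]
\end{theorem}
Proof. The event $\{x(k)=0\}$ depends on the seed and on finitely many noise values. By absolute continuity, it suffices to treat independent standard Gaussian noise.

Introduce a reference system, run with the same controller, whose matrix is drawn afresh at each step from a nondegenerate Gaussian law on $\hM$. Given $z(k)=z$, its next state has a law $\kappa(z,\cdot)$ equivalent to Lebesgue measure on $\hM z$. If $\hM z$ is a point, this law is a point mass.

Write $V=V_n(\hM)=V_{n+1}(\hM)$. If $x\notin V$, then (\ref{rec}) shows that $\hM(x,u)\not\subset V$ for every $u$. Hence $\kappa((x,u),V)=0$. Almost surely, the reference system never enters $V$, and so never reaches the origin.

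Let $\gamma$ be a nondegenerate Gaussian law on the space of twins. For a twin $\theta$, let $\kappa_\theta(z,\cdot)$ be the law of its next state. This law is equivalent to Lebesgue measure on $\tilde{\cM}z$. By Lemma \ref{lem:env}(ii), for each $z$,
\begin{equation}
\kappa_\theta(z,\cdot)\ll\kappa(z,\cdot)\quad\text{for $\gamma$-almost every }\theta.\label{ac}
\end{equation}

Put $h_k=(\xi,x(0),\ldots,x(k))$. Let $Q_k$ be its law under the reference system. Let $P_k$ be the joint law of $(\theta,h_k)$ when $\theta$ is drawn once from $\gamma$ and then used as the true system. We claim that
\begin{equation}
P_k\ll\gamma\otimes Q_k .\label{joint}
\end{equation}
For $k=0$ the two laws are equal. Assume (\ref{joint}) at time $k$. The vector $z(k)$ is a function of $h_k$ alone. By (\ref{ac}) and Fubini's theorem, $\kappa_\theta(z(k),\cdot)\ll\kappa(z(k),\cdot)$ for $(\gamma\otimes Q_k)$-almost every $(\theta,h_k)$. Consequently,
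\begin{align*}
P_{k+1}=P_k\otimes\kappa_\theta&\ll(\gamma\otimes Q_k)\otimes\kappa_\theta\\
&\ll(\gamma\otimes Q_k)\otimes\kappa=\gamma\otimes Q_{k+1}.
\end{align*}
This proves (\ref{joint}). It follows that $P_k\{x(k)=0\}=0$ for every $k$. Fubini's theorem and a countable union give the assertion. \done

The two theorems combine into a necessary and sufficient condition.

\begin{theorem}\label{thm:equiv}
Assume (\ref{ass}) and let the noise have densities. The following statements are equivalent.
\begin{itemize}
\item[1.] For each $x(0)$, some controller reaches the origin with positive probability for a set of twins of positive measure.
\item[2.] For each $x(0)$ and every system that has envelope $\hM$ and satisfies (\ref{ass}), the controller $\mathcal C$ gives $x(T)=0$ almost surely, with $T$ as in (\ref{T}).
\item[3.] $V_n(\hM)=\R^n$.
\end{itemize}
\end{theorem}
Proof. Theorem \ref{thm:nec} shows that 1 implies 3, and Theorem \ref{thm:suf} shows that 3 implies 2. Some maximal minor of the controllability matrix at $w^*$ is nonzero for the given system. It is a polynomial on the space of twins, so almost every twin satisfies (\ref{ass}). Together with Lemma \ref{lem:env}(iii), this shows that 2 implies 1. \done

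\section{Rank Criterion}

We next compare the test in Theorem \ref{thm:equiv} with exact null controllability for a known model.

\begin{theorem}\label{thm:rank}
(i) Let the noise be diffuse. The controller $\mathcal C$ steers every exactly null controllable system satisfying (\ref{ass}) and (\ref{rank}) to the origin by time (\ref{T}), almost surely.

(ii) Let the noise have densities, and let $1\leq q\leq\min\{d,n\}$. Consider the systems with
\[
M_i=YC_i,\quad Y\in\R^{n\times q},\quad C_i\in\R^{q\times s},\quad i=1,\ldots,d.
\]
For each controller and each $x(0)\neq0$, the probability of ever reaching the origin is zero for almost every $(M_0,Y,C_1,\ldots,C_d)$. If $m>dq$, then almost every such system is exactly null controllable and satisfies (\ref{ass}), and all nontrivial complex combinations of its diffusion matrices have rank $q$.
\end{theorem}
Proof. (i) By Lemmas \ref{lem:dead} and \ref{lem:rank}, $\hM=\cM$ is deadbeat. Apply Theorem \ref{thm:suf}.

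(ii) Fix $Y$ of rank $q$, and write $M_0=M^\perp+YC_0$ with $Y'M^\perp=0$. Since $q\leq d$, for almost every $(C_1,\ldots,C_d)$ the space $\cN z$ is the range of $Y$ for almost every $z$. In that case
\[
\hM=\{M^\perp+YC:\ C\in\R^{q\times s}\}.
\]
If $\hM z=\{0\}$, then $z=0$, so $V_n(\hM)=\{0\}$. The twins are parametrized by $(C_0,\ldots,C_d)$. Apply Theorem \ref{thm:nec} and integrate over $M^\perp$ and $Y$.

Let $m>dq$, and stack $C_1,\ldots,C_d$ into a $dq\times s$ matrix. Its last $dq$ columns are almost always independent, which gives the rank assertion. The last $dq$ inputs can then be used to keep $C_iz=0$ for all $i\geq1$. What remains is a deterministic system with $m-dq\geq1$ inputs, whose matrices are a surjective linear function of $M_0$. For almost every $M_0$, this system and the pair $(A_0,B_0)$ are both controllable. \done

Taking $q=d$ shows that the strict inequality in (\ref{rank}) cannot be weakened.

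\begin{remark}
For scalar noise the classification is complete. If $\Rank M_1=0$ or $\Rank M_1\geq2$, then $\hM=\cM$. Under (\ref{ass}) and diffuse noise, every such system that can be steered to the origin with a model is steered there without one in $10n+8m+2$ steps. If $\Rank M_1=1$, then $V_n(\hM)=\{0\}$. The noise then acts along a fixed line and hides the dynamics in that direction.
\end{remark}

\section{Stochastic Systems with Arbitrary Noise}

Noise with atoms may repeat one value throughout a probing phase of fixed length. We now give a controller that does not rely on the noise law and uses only linear algebra.

Let $\mathcal P$ be the space of real polynomials
\[
p(z,y)=a(z)'y-b(z),\qquad z\in\R^s,\ y\in\R^n,
\]
where the entries of $a$ are homogeneous of degree $d$ and $b$ is homogeneous of degree $d+1$. Its dimension is
\[
\Lambda=n\binom{s+d-1}{d}+\binom{s+d}{d+1}.
\]
The controller $\mathcal C_{\rm lin}$ works in rounds of $2n$ steps. If the state is zero at the start of a round, it applies zero input forever. Otherwise it proceeds as follows.
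\begin{itemize}
\item[1.] Compute the subspace $\mathcal I\subset\mathcal P$ of polynomials that vanish at all past pairs $(z(k),x(k+1))$.
\item[2.] Compute the affine space, possibly empty,
\[
\cE=\{M:\ p(z,Mz)\equiv0\text{ for all }p\in\mathcal I\}.
\]
\item[3.] Toss a fair coin. On tails, apply $2n$ independent standard Gaussian inputs. On heads, apply zero input for $n$ steps and then $u=K(\cE)x$ for $n$ steps. Use the zero gain if $\cE$ is not deadbeat.
\end{itemize}
For fixed $d$, each of these computations consists of linear algebra of size polynomial in $s$.

\begin{theorem}\label{thm:arb}
Let $\hM$ be deadbeat. Let the noise be any deterministic sequence, or any process independent of the seed, such that $\Rank M(w(k))=n$ for all $k$. For each $x(0)$, the first time $\tau$ at which $\mathcal C_{\rm lin}$ reaches the origin satisfies
\[
E\tau\leq4n(\Lambda+1),\qquad P\{\tau>2nj\}\leq2^\Lambda(3/4)^j
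\]
for all integers $j\geq1$.
\end{theorem}
Proof. By conditioning, we may take the noise to be deterministic.

First, $\cE\subset\hM$ in every round. Indeed, take a minor of order $\ell+1$ of $[y-M_0z\ \ M_1z\ \cdots\ M_dz]$ that contains the first column, and multiply it by $z_1^{d-\ell}$. The product lies in $\mathcal P$ and vanishes on all transitions, so it lies in $\mathcal I$. Every $M\in\cE$ therefore satisfies (\ref{minor}). In particular, $\cE$ is deadbeat.

Second, for fixed $x(k)$, the map from $u(k),\ldots,u(k+n-1)$ to $x(k+n)$ is onto. To see this, write $x(k+n)=Fx(k)+G\mathbf u$, where $\mathbf u$ collects these inputs. The matrix $[F\ \ G]$ is onto because each step has full row rank. By Lemma \ref{lem:dead}, every $x(k)$ can be brought to zero in $n$ steps. Thus the range of $F$ lies in that of $G$, and $G$ is onto.

Call a round \emph{covered} if $M(w(k))\in\cE$ at each of its last $n$ steps. This is determined before the coin is tossed. If the round is covered and the coin shows heads, the round ends at the origin.

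Suppose that the round is not covered and the coin shows tails. There are a time $k$ among its last $n$ steps and a polynomial $p\in\mathcal I$ such that $p(z,M(w(k))z)\not\equiv0$. Both can be chosen from the history before the round. Given that history, $z(k)$ is a nondegenerate Gaussian vector, by the second observation. Hence $p(z(k),x(k+1))\neq0$ almost surely, and $\dim\mathcal I$ decreases.

In each round, one side of the coin therefore either brings the state to zero or lowers $\dim\mathcal I$. The dimension can drop at most $\Lambda$ times. The number of rounds is thus dominated by the number of fair tosses needed for $\Lambda+1$ successes, whose mean is $2(\Lambda+1)$. If $S_j$ counts the successes in $j$ tosses, then
\[
P\{S_j\leq\Lambda\}\leq2^\Lambda E[2^{-S_j}]=2^\Lambda(3/4)^j .
\]
Both bounds follow. \done

\begin{remark}
The hypotheses of \cite{XZ} are $d=1$, $\Rank B_1=n$, and invertibility of $A_0-B_0B_1^+A_1$ for a right inverse $B_1^+$ of $B_1$. The input $u=-B_1^+A_1x$ then shows that $\Rank M(w)=n$ for every $w$. If $n\geq2$, condition (\ref{rank}) holds as well. Theorem \ref{thm:arb} therefore applies to every system that meets the controllability criterion of \cite{XZ} with $n\geq2$, under every noise law. The mean arrival time is $O(n(n+m)^2)$. For $n=1$ and noise with densities, Theorem \ref{thm:rank}(ii) rules out a universal controller.
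\end{remark}

\section{Numerical Examples}

\begin{example}\label{ex1}
Take the first example of \cite{XZ}, where $n=2$, $m=3$, $d=1$ and
\begin{align*}
M_0&=\begin{bmatrix}1&1&1&2&-2\\-1&-2&1&2&-3\end{bmatrix},\\
M_1&=\begin{bmatrix}1&2&1&1&0\\0&1&0&1&-2\end{bmatrix}.
\end{align*}
Both $B_0$ and $M_1$ have rank two, so (\ref{ass}) and (\ref{rank}) hold. Recursion (\ref{rec}) gives $V_1=\spn\{e_1\}$, $V_2=\R^2$ and
\[
K=\begin{bmatrix}3&3\\-4&1\\-2&1\end{bmatrix},\quad
M(w)\begin{bmatrix}I\\K\end{bmatrix}=\begin{bmatrix}0&4+6w\\0&0\end{bmatrix}.
\]
Under any diffuse noise, $\mathcal C$ almost surely finds this gain from $44$ transitions and achieves $x(46)=0$.
\end{example}

\begin{example}
In Example \ref{ex1}, replace the second row of $M_1$ by zero. The twins are obtained by changing the first rows of $M_0$ and $M_1$ arbitrarily. The matrix formed by $B_0$ and the first row of $B_1$ has determinant $-1$. Hence all nearby twins can be steered to the origin in one step if the model is known. Under Gaussian noise and for $x(0)\neq0$, Theorem \ref{thm:nec} shows that each controller fails for almost all of them. Removing the noise from one coordinate has made exact control without a model impossible.
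\end{example}

\begin{example}
Let $n=3$, $d=2$, $u=(v,r)\in\R^3\times\R^3$ and
\[
x(k+1)=Ax(k)+v(k)+[w_1(k)e_1+w_2(k)e_2]\times r(k),
\]
where $\times$ is the cross product. For almost every $z$ we have $\cN z=r^\perp$. Thus $\hN$ consists of the maps $z\mapsto a\times r$ with $a\in\R^3$, and is larger than $\cN$. Condition (\ref{rank}) fails, and no finite experiment determines $\cM$. The input $v=-Ax$, $r=0$ shows that the envelope is deadbeat, so $\mathcal C$ still reaches the origin under diffuse noise.
\end{example}

\section{Conclusions}

We studied exact null control of an unknown system with unmeasured multiplicative noise. Under (\ref{ass}) and for noise with densities, the problem is decided by the envelope. Either one universal controller succeeds in a time that is linear in $n$ for fixed $d$, or each controller fails for almost every twin from almost every initial state. For scalar noise and exactly null controllable systems, the second case occurs precisely at rank one. The results assume exact state measurements and exact arithmetic. The effect of measurement errors, the best dependence on $d$, and the existence of an efficient controller with linear arrival time remain open.

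\end{document}
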